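\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,booktabs}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\operatorname{Avg}}
\newcommand{\Harm}{\mathbf{Harm}}
\newcommand{\Univ}{\mathbf{Univ}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Exact Mean-Square Trade-offs Between Stability and Goal-Obfuscation Under a Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that converges to a secret goal discloses the goal through its motion.
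This article determines how slowly the disclosure can take place for a fully actuated, undisturbed agent with a speed limit, when the observer sees the exact path and knows the control policy.
Let $s$ be the distance the agent can still travel, $D(s)$ its mean-square distance from the goal, and $V(s)$ the observer's least mean-square error.
Every policy satisfies $(D')^2\le4(D-V)$.
Conversely, every regular pair of profiles satisfying this inequality is met by a run-and-tumble policy: exactly for a suitable prior, and up to $o(s^2)$ near the deadline for every prior with a density supported strictly inside the reachable ball.

When the squared error is measured relative to $s^2$ and averaged over $\log s$, the asymptotic inference game has a saddle point.
In every dimension, its value is a root-mean-square error of exactly one half of the remaining range.
For a goal uniformly distributed on the reachable disc, an event-triggered feedback law built from the Poisson kernel attains this error at every instant.
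The same law minimizes the long-run Kullback--Leibler divergence from the uniform law on the reachable disc to the posterior, and the minimum is one nat.
Finally, the constant one half is shown to be exact, direction by direction, when the speed limit is replaced by a hard tracking envelope.
\end{abstract}

\section{Introduction}
A stabilizing controller makes the state depend more and more strongly on the goal, so anyone who watches the state learns the goal.
This is useful when a robot should be understood~\cite{dragan} and harmful when it is under surveillance.
Some disclosure is unavoidable, because the agent must arrive.
The question is how much is forced at each moment by the required rate of convergence.

Wang, Guralnik and Dixon~\cite{wgd} posed this question for a continuum of goals.
Their observer is a particular particle filter~\cite{rbpf}, and they give sufficient conditions, based on probabilistic barrier functions, for keeping it uncertain while a tracking envelope is respected.
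They leave open the infeasibility of obfuscation under stability requirements, the precise trade-off with the envelope, and the continuous-time problem.
An answer that does not depend on the filter must treat observers who know the policy and cannot be misled by it.

The closest result of that kind is the goal prediction game of Tsitsiklis and Xu~\cite{tx}, extended in~\cite{erturk}.
It is played on a graph, and it shows that the probability of a correct prediction is inversely proportional to the time the agent is willing to spend.
Equilibria for two candidate goals on a graph are constructed in~\cite{rostobaya}, and the concealment of linear-quadratic cost weights is studied in~\cite{yao}.
In classical evasion games~\cite{washburn} the prediction lag is fixed and the evader has no assigned destination.
In gradual private release~\cite{khp} the accuracy improves over time, but the successive reports need not form a path of bounded speed.
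To our knowledge, the exact trade-off has not been determined for a continuum of goals under a hard motion constraint.

Several ingredients used here come from other subjects.
Shiller's variance bound~\cite{shiller} limits the innovations in the forecast of a discounted stationary signal, with equality for a first-order autoregression; this is the stationary, mean-square form of our constant $\frac12$.
Our pathwise bound uses the completion of squares familiar from Hardy's inequality.
Designing the observer's belief process first and deriving the policy from it is the method of games with incomplete information~\cite{am,cr}.
Random flights with turning rate proportional to $1/t$ appear in~\cite{garra}.
When new headings are drawn uniformly, the normalized displacement is a Dirichlet mean, whose law is of beta type in dimensions one and two but not in dimension three~\cite{lp,gms}.
We use the fixed-point characterization of such laws from~\cite{lp}, with a different turning kernel that gives a closed form in every dimension.

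\medskip
\noindent\textbf{Contributions.}
The theorems concern an undisturbed, fully actuated agent whose goal position is the only secret.
First, under a speed limit, the achievable regular pairs of mean-square tracking error and mean-square inference error are characterized by one differential inequality (Theorem~\ref{thm:region}).
Necessity holds for every prior.
Sufficiency is exact for a suitable prior, and holds near the deadline for all priors with a density when the agent has some range to spare.

Second, the asymptotic inference game is solved (Theorem~\ref{thm:half}).
An observer who extrapolates the current velocity over half of the remaining range has relative root-mean-square error at most $\frac12$, in the limit of logarithmic averages, on every admissible trajectory.
A policy that does not use the prior forces this error on every observer, almost surely, for almost every goal in a ball strictly inside the reachable one.
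For the uniform prior on the whole reachable ball in dimension $n\ge2$, the best constant valid at all times is $\sqrt{2n}/(n+2)$, and an explicit feedback law attains it.

Third, the same family of policies is exactly optimal for the long-run average of a R\'enyi divergence when $n\geq 2$ and the prior is matched to the policy; in the plane this is a Kullback--Leibler (KL) divergence and the prior is uniform.
With the matched prior it is also within one bit of optimal, on logarithmic average and in every dimension, for the KL measure of~\cite{wgd} (Theorem~\ref{thm:kl}).

Fourth, the tracking envelope of~\cite{wgd}, with no speed limit, is shown to act as a speed limit in each single direction.
This gives the exact constant for that model in every direction (Theorem~\ref{thm:envelope}).

\section{Background}
Section~\ref{sec:model} recalls the model of~\cite{wgd}.
Section~\ref{sec:tools} states the classical facts used in the proofs.
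Throughout, $\BB$ and $\Sph$ are the closed unit ball and the unit sphere of $\RR^n$, $n\ge1$, with uniform probability measures $\nu$ and $\mu$.
Logarithms are natural.

\subsection{Tracking envelopes and intent inference}\label{sec:model}
\noindent{\bf Tracking task.}
An agent starts at the origin and has a goal $\theta\in R\BB$ and an arrival time $T$.
In~\cite{wgd} it must follow the straight reference path within an envelope $\varrho$:
\begin{equation}\label{eq:envelope}
  \norm{x(t)-\tfrac tT\theta}\le\varrho(t),\qquad 0<t\le T.
\end{equation}

\noindent{\bf KL measure.}
The observer of~\cite{wgd,rbpf} starts from a uniform prior and reports a density $\hat q$.
Restricted to the goal position, its performance is measured by
\begin{equation}\label{eq:H}
  H\triangleq D_{KL}\big(\mathcal N(\theta,\sigma^2\mathbf I_n)\,\Vert\,\hat q\big),
\end{equation}
where $\sigma>0$ is a resolution parameter.
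Large values of $H$ favor the agent.

\subsection{Poisson kernel, entropy and divergence}\label{sec:tools}
\noindent{\bf Poisson formula.}
For $\norm z<1$ and $u\in\Sph$, let $P(z,u)\triangleq(1-\norm z^2)/\norm{z-u}^n$.
If $F$ is harmonic near $\BB$, then $F(z)=\int P(z,u)F(u)\,\mu(du)$~\cite[Ch.~1]{abr}; for $n=1$ this is linear interpolation.
Define
\[
  J(u,du')\triangleq\norm{u-u'}^{2-n}\mu(du').
\]
Apply the formula to $F(z)=\norm{z-au}^{2-n}$ and let $a\downarrow1$.
Since $\norm{u'-au}^2=(a-1)^2+a\norm{u-u'}^2$ is monotone in $a\geq 1$, the limit is
\begin{equation}\label{eq:newton}
  \int P(z,u')\,J(u,du')=\norm{z-u}^{2-n}.
\end{equation}
Taking $z=0$ shows that $J$ is a Markov kernel on $\Sph$.
It is symmetric, so it preserves $\mu$.
For $n=2$ it draws a uniform direction, and for $n=1$ it reverses the direction.

\smallskip
\noindent{\bf Entropy power inequality.}
Let $h$ denote differential entropy.
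If $G\sim\mathcal N(0,\sigma^2\mathbf I_n)$ is independent of $(\theta,\cF)$, then
\begin{equation}\label{eq:epi}
  e^{2h(\theta+G\mid\cF)/n}\ge e^{2h(\theta\mid\cF)/n}+2\pi e\sigma^2.
\end{equation}
This is~\cite[Thm.~17.7.3]{ct}, applied conditionally and averaged by Jensen's inequality.

\smallskip
\noindent{\bf R\'enyi divergence.}
For $F\ge0$ on $\BB$, write $\norm F_a\triangleq(\int F^a\,d\nu)^{1/a}$ if $a>0$, and $\norm F_0\triangleq\exp\int\log F\,d\nu$.
Let $p$ be a probability measure on $\BB$ whose absolutely continuous part has $\nu$-density $\phi$.
For $0<\alpha\le1$, the R\'enyi divergence is $\mathcal D_\alpha(\nu\Vert p)\triangleq-\log\norm\phi_{1-\alpha}$.
The case $\alpha=1$ is $D_{KL}(\nu\Vert p)$.

\section{Problem Formulation}
The agent starts at $x(0)=0$ and must satisfy
\[
  \norm{\dot x(t)}\le v(t),\qquad x(t)\to\theta\quad\text{as }t\to T\le\infty,
\]
where $v>0$ is a known integrable function.
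A constant $v$ with $T<\infty$ describes arrival by a deadline.
The choice $v(t)=v_0e^{-\lambda t}$ with $T=\infty$ describes exponential stabilization with exponentially decaying effort.

The \emph{remaining range} $s\triangleq\int_t^Tv$ decreases from $S\triangleq\int_0^Tv$ to $0$ and serves as the clock.
Writing $x_s$ for the position at range $s$, a trajectory is \emph{admissible} if
\begin{equation}\label{eq:dyn}
  x_S=0,\qquad\theta-x_s=\int_0^su_r\,dr,\qquad\norm{u_r}\le1.
\end{equation}
A \emph{policy} assigns a random admissible trajectory to each goal, up to a set of goals of prior probability zero.

At range $s$ the observer knows $\cF_s\triangleq\sigma(x_r:s\le r\le S)$.
We take $u_s=\lim_{a\downarrow0}(x_s-x_{s+a})/a$ where the limit exists and $u_s=0$ elsewhere, so that $u_s$ is $\cF_s$-measurable.
An \emph{observer} is any jointly measurable rule that reports an $\cF_s$-measurable estimate or density.
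It may depend on the prior and the policy, and it may use independent randomness.
In particular, a filter driven by independently perturbed position measurements, such as that of~\cite{rbpf}, is an observer.

Given a prior and a policy, stability and obfuscation are measured by
\[
  D(s)\triangleq\EE\norm{\theta-x_s}^2,\qquad
  V(s)\triangleq\EE\norm{\theta-\EE[\theta\mid\cF_s]}^2.
\]
No observer has mean-square error below $V(s)$.
The problem is to find the pairs $(D,V)$ that can be achieved.

The goal always lies in the \emph{reachable ball} $x_s+s\BB$.
Its normalized position is $z_s\triangleq(\theta-x_s)/s\in\BB$.
In the logarithmic clock $\tau\triangleq\log(S/s)$ we write $z(\tau)$ and $u(\tau)$, and~\eqref{eq:dyn} gives
\begin{equation}\label{eq:z}
  \frac{dz}{d\tau}=z-u.
\end{equation}
Averages in this clock are denoted by
\[
  \avg_s[F]\triangleq\frac1{\log(S/s)}\int_s^SF(r)\,\frac{dr}r.
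\]

\section{Sharp Obfuscation Bounds}
This section first bounds what any policy can hide and then constructs policies that meet the bounds.

\subsection{Observer bounds}
For $g\in[\frac12,1]$, define the \emph{dead-reckoning observer}
\[
  \hat\theta^g_s\triangleq x_s+g\,s\,u_s.
\]
It uses neither the prior nor the policy, and its error is $s\norm{z_s-gu_s}$.

\begin{lemma}[Legibility]\label{lem:observer}
(a) For every prior and policy, $D$ is Lipschitz, $V$ is nondecreasing, and
\begin{equation}\label{eq:law}
  D'(s)^2\le4\big(D(s)-V(s)\big)\quad\text{for almost every }s.
\end{equation}
This remains true if the speed limit is relaxed to $\EE\norm{u_s}^2\le1$.

(b) Along every admissible trajectory,
\begin{equation}\label{eq:square}
  \norm{z-gu}^2=g\frac d{d\tau}\norm z^2-(2g-1)\norm z^2+g^2\norm u^2.
\end{equation}
Hence, for every nonnegative, nonincreasing $C^1$ weight $w$ and every $L>0$,
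\begin{equation}\label{eq:weighted}
  \int_0^Lw(\tau)\Big(\norm{z-\tfrac12u}^2-\tfrac14\Big)d\tau\le\tfrac12w(0).
\end{equation}
\end{lemma}

\begin{proof}
(a) Under either form of the limit, $D(s)\le s^2$ by Minkowski's inequality.
Let $m_s\triangleq\EE[\theta\mid\cF_s]$.
Since $x_s$ and $u_s$ are $\cF_s$-measurable,
\[
  D(s)=2\int_0^s\EE\ip{\theta-x_r}{u_r}\,dr=2\int_0^s\EE\ip{m_r-x_r}{u_r}\,dr,
  \qquad\EE\norm{m_s-x_s}^2=D(s)-V(s).
\]
The Cauchy--Schwarz inequality gives~\eqref{eq:law} and the Lipschitz property.
The function $V$ is nondecreasing because $\cF_s$ shrinks as $s$ grows.

(b) By~\eqref{eq:z}, $\frac d{d\tau}\norm z^2=2\norm z^2-2\ip zu$, which gives~\eqref{eq:square}.
For $g=\frac12$, the left side of~\eqref{eq:weighted} is therefore at most
\[
  \tfrac12\int_0^Lw\,\frac d{d\tau}\norm z^2\,d\tau
  \le\tfrac12w(L)\norm{z(L)}^2+\tfrac12\int_0^L(-w')\norm z^2\,d\tau\le\tfrac12w(0).\qedhere
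\]
\end{proof}

\subsection{The trade-off region}
A pair $(D^\circ,V^\circ)$ of functions on $[0,S]$ is \emph{regular} if $D^\circ$ is Lipschitz, $V^\circ$ is continuous and nondecreasing, both vanish at $0$, and $V^\circ<D^\circ$ on $(0,S]$.

The policies below are built from an \emph{approach pattern}.
This is a random input $(u_s)_{0<s\le s_0}$ with $\norm{u_s}\le1$, together with $\sigma$-fields $\cG_s$ such that $(u_r)_{r\ge s}$ is $\cG_s$-measurable.
Its displacement and residual variance are
\[
  e_s\triangleq\int_0^su_r\,dr,\qquad W(s)\triangleq\EE\norm{e_s-\EE[e_s\mid\cG_s]}^2.
\]

\begin{lemma}[Run and tumble]\label{lem:tumble}
Let $(D^\circ,V^\circ)$ be a regular pair satisfying~\eqref{eq:law}, and let $0<s_0\le S$.
Then some approach pattern has $\EE\norm{e_s}^2=D^\circ(s)$ and $W(s)=V^\circ(s)$ for all $s\le s_0$.
\end{lemma}

\begin{proof}
Define
\[
  \ell\triangleq\sqrt{D^\circ-V^\circ},\qquad
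  \varphi\triangleq\frac{(D^\circ)'}{2\ell},\qquad
  d\Lambda\triangleq\frac{dV^\circ}{2\ell^2}.
\]
By~\eqref{eq:law}, $|\varphi|\le1$ after a change on a null set.
The measure $\Lambda$ has no atoms and is finite away from $0$.
Draw a Poisson process on $(0,s_0]$ with intensity $\Lambda$.
Let the heading $\chi_s$ be constant between its points, with independent values of law $\mu$ on the successive intervals.
Set $u_s\triangleq\varphi(s)\chi_s$ and $\cG_s\triangleq\sigma(\chi_r:r\ge s)$.

A fresh heading has mean zero, so $\EE[\chi_r\mid\cG_s]=e^{-\Lambda(r,s]}\chi_s$ for $r<s$.
The chain rule for continuous functions of bounded variation gives $d\ell=\varphi\,dr-\ell\,d\Lambda$.
Thus $r\mapsto\ell(r)e^{-\Lambda(r,s]}$ has differential $\varphi(r)e^{-\Lambda(r,s]}dr$, and it tends to $0$ as $r\to0$.
Consequently,
\[
  \EE[e_s\mid\cG_s]=\chi_s\int_0^s\varphi(r)e^{-\Lambda(r,s]}\,dr=\ell(s)\chi_s.
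\]
It follows that
\[
  \EE\norm{e_s}^2=2\int_0^s\EE\ip{e_r}{u_r}\,dr=2\int_0^s\varphi\ell\,dr=D^\circ(s),
\]
and that $W=D^\circ-\ell^2=V^\circ$.
\end{proof}

A pattern can be used with any goal in $(S-2s_0)\BB$, where $0<s_0<S/2$.
The agent draws the pattern independently of $\theta$ and computes the entry point $y\triangleq\theta-e_{s_0}$, which has norm at most $S-s_0$.
It follows $x_s=\frac{S-s}{S-s_0}\,y$ until $s=s_0$, and $x_s=\theta-e_s$ afterwards.
We call this the \emph{policy induced by the pattern}.
For a density $f$, let
\[
  \omega_f(s)\triangleq\sup_{\norm a\le s}\int|f(\theta)-f(\theta-a)|\,d\theta,
\]
which tends to $0$ with $s$.

\begin{lemma}[Change of prior]\label{lem:transfer}
If the prior has a density $f$ supported in $(S-2s_0)\BB$, then the induced policy satisfies
\[
  D(s)=\EE\norm{e_s}^2,\qquad V(s)\ge W(s)-2s^2\omega_f(s),\qquad s\le s_0.
\]
\end{lemma}

\begin{proof}
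The first identity is immediate.
Let $Q$ be the product of Lebesgue measure in $\theta$ with the law of the pattern.
By translation invariance, $Q$ is also the product of Lebesgue measure in $y$ with the law of the pattern.
The true probability measure is $f(\theta)Q$, and $\cF_s\subseteq\sigma(y,\cG_s)=\sigma(x_s,\cG_s)$.

Since $x_s=\theta-e_s$, the measure $f(x_s)Q$ is also a probability measure, at total variation distance at most $\frac12\omega_f(s)$ from the true one.
Its density is $\sigma(y,\cG_s)$-measurable.
Under it, the conditional law of $e_s$ given $(y,\cG_s)$ is therefore the original conditional law given $\cG_s$, and every $\cF_s$-measurable estimate has mean-square error at least $W(s)$.

Projecting an estimate onto $x_s+s\BB$ does not increase its error, and the squared error then lies in $[0,4s^2]$.
Its expectations under the two measures differ by at most $2s^2\omega_f(s)$.
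\end{proof}

\begin{theorem}[Trade-off region]\label{thm:region}
Let $(D^\circ,V^\circ)$ be a regular pair.
There exist a prior and a policy with $D=D^\circ$ and $V\ge V^\circ$ if and only if
\begin{equation}\label{eq:region}
  \big((D^\circ)'\big)^2\le4(D^\circ-V^\circ)\quad\text{almost everywhere}.
\end{equation}
When~\eqref{eq:region} holds, the following are also true.
\begin{enumerate}
\item[(a)] For each $s_0\in(0,S/2)$, a single policy gives $D=D^\circ$ and $V(s)\ge V^\circ(s)-2s^2\omega_f(s)$ on $(0,s_0]$, for every prior with a density $f$ supported in $(S-2s_0)\BB$.
\item[(b)] If the speed limit is relaxed to $\EE\norm{u_s}^2\le1$, then $D=D^\circ$ and $V\ge V^\circ$ can be achieved for every prior with $\EE\norm\theta^2=D^\circ(S)$ and $\EE\norm{\theta-\EE\theta}^2\ge V^\circ(S)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:observer}(a).
For sufficiency, apply Lemma~\ref{lem:tumble} with $s_0=S$, and put $\theta\triangleq e_S$ and $x_s\triangleq e_S-e_s$.
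Take the law of $\theta$ as the prior, and the conditional law of the trajectory given $\theta$ as the policy.
Then $D=D^\circ$, and $V\ge W=V^\circ$ because $\cF_s\subseteq\cG_s$.
Part (a) combines Lemmas~\ref{lem:tumble} and~\ref{lem:transfer}.

For (b), draw $\zeta\in[0,S]$ independently of $\theta$, with $\PP[\zeta<s]=V^\circ(s)/\EE\norm{\theta-\EE\theta}^2$ for $s\leq S$.
If $\theta$ is deterministic, take $\zeta=S$.
Let $m_s\triangleq\theta$ if $\zeta\ge s$, and $m_s\triangleq\EE\theta$ otherwise.
Then $m_s$ is the conditional mean of $\theta$ given $(m_r,\mathbf 1_{\zeta\ge r})_{r\ge s}$, and $\EE\norm{\theta-m_s}^2=V^\circ(s)$.
Apply the feedback
\[
  u_s=\lambda(s)(m_s-x_s),\qquad\lambda\triangleq\frac{(D^\circ)'}{2(D^\circ-V^\circ)}.
\]
The path up to range $s$ is a function of $(m_r)_{r\ge s}$, so $V\ge V^\circ$.
Moreover $\EE\norm{m_s-x_s}^2=D-V^\circ$, and hence $D'=2\lambda(D-V^\circ)$.
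The function $D^\circ$ solves the same linear equation and has the same value at $S$, so $D=D^\circ$.
Finally, $\EE\norm{u_s}^2=\lambda^2(D^\circ-V^\circ)\le1$ almost everywhere.
Thus the path has finite length almost surely, and its endpoint is $\theta$ because $D(s)\to0$.
\end{proof}

\begin{remark}
In physical time, with $\delta\triangleq\sqrt D>0$, inequality~\eqref{eq:region} reads
\[
  \Big(\frac{\dot\delta}{v}\Big)^2+\frac VD\le1.
\]
The first term is the squared fraction of the available speed that is converted into convergence.
The second is the fraction of the mean-square tracking error that stays hidden.
Regularity is a mild restriction.
If a policy has $D>0$ on $(0,S]$, then $D$ forms a regular pair with $(1-\varepsilon)\int_0^1V(s-\varepsilon as)\,da$, and this minorant of $V$ tends to $V$ at its continuity points as $\varepsilon\to0$.
\end{remark}

\subsection{The harmonic policy}
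The self-similar boundary points of the region are $D=gs^2$ and $V=g(1-g)s^2$, with $0<g<1$.
They can be realized with an explicit prior, posterior and feedback law.

Fix $b>0$.
The \emph{free process} $U(\tau)$ is the Markov process on $\Sph$ that starts with law $\mu$ and jumps at rate $b$ according to $J$.
Define
\[
  Z(\tau)\triangleq\int_0^\infty e^{-a}U(\tau+a)\,da,\qquad
  f_b(z)\triangleq\frac{(1-\norm z^2)^{b-1}}{N_b},\qquad
  N_b\triangleq\frac{\pi^{n/2}\Gamma(b)}{\Gamma(b+n/2)},
\]
so that $f_b$ is a probability density on $\BB$.
The input $u_s=U(\log(S/s))$ has displacement $e_s=sZ(\log(S/s))$.

\begin{lemma}[Posterior law]\label{lem:posterior}
Given the free process up to time $\tau$, with $U(\tau)=u$, the vector $Z(\tau)$ has density
\[
  p_b(z\mid u)\triangleq f_b(z)P(z,u)
\]
and mean $gu$, where $g\triangleq n/(n+2b)$.
Unconditionally, $Z(\tau)$ has density $f_b$ and $\EE\norm{Z(\tau)}^2=g$.
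\end{lemma}

\begin{proof}
By the Markov property it suffices to take $\tau=0$.
Splitting at the first jump time $\tau_1$ gives
\begin{equation}\label{eq:fixed}
  Z(0)-u=A\,\big(Z(\tau_1)-u\big),\qquad A\triangleq e^{-\tau_1}.
\end{equation}
Here $A$ has density $ba^{b-1}$ on $(0,1)$ and is independent of $Z(\tau_1)$.
The law of $Z(\tau_1)$ is the $J(u,\cdot)$-mixture of the laws being sought.
This fixed-point equation has only one solution among families of laws on $\BB$: iterating it $j$ times couples any two solutions within expected distance $2(\EE A)^j$.

Each $p_b(\cdot\mid u)$ is a probability density.
Indeed, its mass does not depend on $u$, by rotation, and its $\mu$-average is $f_b$.
By~\eqref{eq:newton}, the $J(u,\cdot)$-mixture of these densities is $f_b(z)\norm{z-u}^{2-n}$.
Use polar coordinates about $u$, namely $z=u-\rho\xi$ with $\xi\in\Sph$ and $0<\rho<\rho_*\triangleq2\ip u\xi$.
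Then $1-\norm z^2=\rho(\rho_*-\rho)$ and $dz=\rho^{n-1}d\rho\,d\xi$, so
\begin{align*}
  f_b(z)\norm{z-u}^{2-n}dz&=N_b^{-1}\rho^{b}(\rho_*-\rho)^{b-1}\,d\rho\,d\xi,\\
  p_b(z\mid u)\,dz&=N_b^{-1}\rho^{b-1}(\rho_*-\rho)^{b}\,d\rho\,d\xi.
\end{align*}
The map~\eqref{eq:fixed} keeps $\xi$ and multiplies $\rho$ by $A$.
It sends the first measure to the second, because
\[
  \int_\rho^{\rho_*}\frac{b\rho^{b-1}}{r^b}\,r^b(\rho_*-r)^{b-1}\,dr=\rho^{b-1}(\rho_*-\rho)^b.
\]
Hence $p_b$ is the solution.

By symmetry, its mean is $gu$ for some constant $g$.
Since $\int uP(z,u)\,\mu(du)=z$, we have $g=\EE\ip{Z(0)}{U(0)}=\int\norm z^2f_b(z)\,dz=n/(n+2b)$.
\end{proof}

To turn the free process into a controller, introduce the barrier function
\[
  \beta\triangleq\frac{s^2-\norm{\theta-x_s}^2}{s}=s(1-\norm{z_s}^2),
\]
which is positive exactly when the goal is interior to the reachable ball.
At full speed, \eqref{eq:z} gives
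\begin{equation}\label{eq:psi}
  -\frac d{d\tau}\log\beta=\psi(z,u)\triangleq\frac{\norm{z-u}^2}{1-\norm z^2}.
\end{equation}

\noindent{\bf Policy $\Harm(b)$.}
Given a goal with $\norm\theta<S$, the agent proceeds as follows.
\begin{enumerate}
\item Draw a heading $u$ from $P(\theta/S,u)\,\mu(du)$.
\item Run at full speed along $u$ until $\log\beta$ has dropped by an independent exponential amount of mean $1/b$.
\item Draw a new heading $u'$ from $\norm{z-u}^{n-2}P(z,u')\,J(u,du')$, where $z$ is the current normalized goal position, and return to step 2.
\end{enumerate}
The law in step 3 has mass one by~\eqref{eq:newton}.
In the plane it is the harmonic measure of the reachable disc seen from the goal.

\begin{lemma}[Feedback realization]\label{lem:feedback}
If $\theta/S$ has density $f_b$, then under $\Harm(b)$ the pair $(\theta/S,u(\cdot))$ has the law of $(Z(0),U(\cdot))$.
In particular, the policy is admissible for almost every goal and makes $b\log(S/s)$ turns on average before range $s$.
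For $0<s<S$, the posterior density of $z_s$ is $p_b(\cdot\mid u_s)$, and
\[
  D(s)=gs^2,\qquad V(s)=g(1-g)s^2,\qquad g=\frac n{n+2b}.
\]
\end{lemma}

\begin{proof}
Condition the free process on $Z(0)=z(0)$.
By Lemma~\ref{lem:posterior}, $U(0)$ has the law in step 1.
Fix $U(0)=u$ and let $z(\tau)=u+e^\tau(z(0)-u)$, a map of $z(0)$ with Jacobian $e^{n\tau}$.
By~\eqref{eq:fixed} and Bayes' rule, the first jump time and the new heading have the conditional law
\[
  be^{(n-b)\tau}\,\frac{p_b(z(\tau)\mid u')}{p_b(z(0)\mid u)}\,d\tau\,J(u,du').
\]
Direct substitution gives
\[
  e^{(n-b)\tau}\frac{p_b(z(\tau)\mid u)}{p_b(z(0)\mid u)}=\Big(\frac{\beta(\tau)}{\beta(0)}\Big)^b,
  \qquad\frac1{P(z,u)}=\psi(z,u)\norm{z-u}^{n-2}.
\]
The conditional law therefore equals
\[
  \Big(\frac{\beta(\tau)}{\beta(0)}\Big)^b\,b\,\psi(z(\tau),u)\,d\tau\;\cdot\;
  \norm{z(\tau)-u}^{n-2}P(z(\tau),u')\,J(u,du').
\]
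By~\eqref{eq:psi}, the two factors are the laws in steps 2 and 3.

After the jump, the process is a free process started at $u'$ and conditioned on its own value of $Z$.
Induction identifies the laws of all jump times and headings.
The remaining claims follow from Lemma~\ref{lem:posterior}.
\end{proof}

\subsection{The value of the inference game}
Fix $s_0\in(0,S/2)$.
Let $\Univ$ be the policy induced by the pattern $u_s=U(\log(s_0/s))$, with its natural filtration, where $U$ is the free process with $b=n/2$.
This choice gives $g=\frac12$.
The policy does not depend on the prior.

\begin{theorem}[Half-range law]\label{thm:half}
\leavevmode
\begin{enumerate}
\item[(a)] For every goal, every admissible trajectory and every $s\in(0,S)$,
\[
  \avg_s\bigg[\frac{\norm{\theta-\hat\theta^{1/2}_r}^2}{r^2}\bigg]\le\frac14+\frac1{2\log(S/s)}.
\]
\item[(b)] Under $\Univ$, every observer $\hat\theta$ satisfies, for Lebesgue-almost every $\theta\in(S-2s_0)\BB$,
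\[
  \liminf_{s\to0}\ \avg_s\bigg[\frac{\norm{\theta-\hat\theta_r}^2}{r^2}\bigg]\ge\frac14\quad\text{almost surely}.
\]
For every prior with a density $f$ on that ball, $V(s)\ge\big(\frac14-2\omega_f(s)\big)s^2$ for all $s\le s_0$.
\item[(c)] Let $n\ge2$ and let $\theta$ be uniform on $S\BB$.
The largest $c$ for which some policy has $V(s)\ge cs^2$ for all $s\in(0,S)$ is $2n/(n+2)^2$.
It is attained by $\Harm(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is~\eqref{eq:weighted} with $w=1$.

(b) The bound on $V$ follows from Lemmas~\ref{lem:transfer} and~\ref{lem:posterior}.
For the almost sure statement, fix the entry point $y$ and restart the clock $\tau$ at $s_0$.
The observer is then adapted to the free process, after conditioning on any randomness of its own.
By projection we may assume that $\hat z\triangleq(\hat\theta_s-x_s)/s$ lies in $\BB$.
We have
\[
  \norm{Z-\hat z}^2\ge\norm{Z-\tfrac12U}^2+2Y,\qquad Y\triangleq\ip{Z-\tfrac12U}{\tfrac12U-\hat z}.
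\]
Since $\norm U=1$, identity~\eqref{eq:square} shows that the time average of $\norm{Z-\frac12U}^2$ tends to $\frac14$.

It remains to show that the time average of $Y$ tends to zero.
We have $|Y|\le\frac94$, and by Lemma~\ref{lem:posterior}, $Y(\tau')$ has mean zero given the process up to $\tau'$.
For $\tau<\tau'$, the vector $Z(\tau)-e^{\tau-\tau'}Z(\tau')$ is known at time $\tau'$.
Hence $|\EE\,Y(\tau)Y(\tau')|\le4e^{\tau-\tau'}$, and $\EE(\int_0^LY)^2\le8L$.
Chebyshev's inequality and the Borel--Cantelli lemma give $L^{-1}\int_0^LY\to0$ almost surely along $L=j^2$.
Boundedness of $Y$ extends this to all $L$.

This holds for every $y$, so it holds almost everywhere for the measure $Q$ in the proof of Lemma~\ref{lem:transfer}.
Fubini's theorem in the variable $\theta$ gives the claim.

(c) The density $f_1$ is uniform.
By Lemma~\ref{lem:feedback}, $\Harm(1)$ achieves $c=g(1-g)$ with $g=n/(n+2)$, which is the stated value.
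For $n=2$ this is $\frac14$, and optimality follows from (a).
For $n\ge3$, let $\alpha\triangleq2-1/g>0$.
By~\eqref{eq:square}, every admissible trajectory satisfies
\[
  e^{-\alpha\tau}\norm{z-gu}^2\le g\frac d{d\tau}\big(e^{-\alpha\tau}\norm z^2\big)+g^2e^{-\alpha\tau}.
\]
Integrate over $\tau\in(0,\infty)$ and take expectations, using $\EE\norm{z(0)}^2=g$ and $\EE\norm{z-gu}^2\ge c$.
This gives $c/\alpha\le g^2/\alpha-g^2$, that is, $c\le g(1-g)$.
\end{proof}

\begin{remark}
The factor $\frac12$ is the cost of hiding the goal at all times.
At one prescribed range $s$, an agent whose goal is uniform on $s\Sph$ can achieve $V(s)=s^2$ by waiting at the origin.
It must then run straight, which reveals the goal immediately.
\end{remark}

\subsection{Divergence bounds}
For $n\ge2$, let $p_s$ be the posterior law of $z_s$ and define
\[
  K(s)\triangleq\EE\,\mathcal D_{2/n}(\nu\Vert p_s).
\]
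This measures what the observer knows beyond the fact that the goal is reachable.
For $n=2$ it is a KL divergence, with the observer's belief in the second argument as in~\eqref{eq:H}.
Define the constants
\[
  A_n\triangleq\frac{\Gamma(\frac n2)\Gamma(\frac n2+1)}{\Gamma(n)},\qquad
  \kappa_2\triangleq1,\qquad\kappa_n\triangleq-\frac{2\log A_n}{n-2}\ \ (n\ge3),\qquad
  \gamma\triangleq1-\tfrac12\log2.
\]
Note that $\gamma<0.654<\log2$.

\begin{lemma}\label{lem:integrals}
Fix $u\in\Sph$, and let $\psi=\psi(\cdot,u)$ and $p=p_{n/2}(\cdot\mid u)$.
Then $h(p)\ge\frac n2\log\frac{\pi e}{2n}-\gamma$.
If $n\ge2$, then
\[
  \mathcal D_{2/n}(\nu\Vert p)=-\log\norm{1/\psi}_{n/2-1}=\kappa_n.
\]
\end{lemma}

\begin{proof}
The set $\{\psi\le a\}$ is, up to the point $u$, the ball with center $u/(1+a)$ and radius $a/(1+a)$.
So under $\nu$ the variable $B\triangleq\psi/(1+\psi)$ has density $nB^{n-1}$, and
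\[
  \int\psi^{-j}\,d\nu=\frac{\Gamma(n-j)\Gamma(j+1)}{\Gamma(n)},\qquad-1<j<n.
\]
This equals $A_n$ both for $j=n/2$ and for $j=n/2-1$.
Since $p=\psi^{-n/2}/N_{n/2}$, its $\nu$-density is $\psi^{-n/2}/A_n$.
The two identities follow for $n\ge3$.
For $n=2$, both quantities equal $\int\log\psi\,d\nu=\int_0^12B\log\frac B{1-B}\,dB=1$.

Under $p$, the variable $B$ has the law $\mathrm{Beta}(\frac n2,\frac n2+1)$.
Hence
\[
  \EE\log\psi=\tfrac{\Gamma'}\Gamma(\tfrac n2)-\tfrac{\Gamma'}\Gamma(\tfrac n2+1)=-\tfrac2n,
  \qquad h(p)=\log\frac{\pi^{n/2}\Gamma(n/2)}{\Gamma(n)}-1.
\]
The remainder in Stirling's formula for $\log\Gamma$ is decreasing, so $\Gamma(n/2)/\Gamma(n)\ge\sqrt2\,(e/2n)^{n/2}$.
This gives the entropy bound.
\end{proof}

\begin{theorem}[Divergence bounds]\label{thm:kl}
\leavevmode
\begin{enumerate}
\item[(a)] Let $n\ge2$.
Every prior and policy satisfy $\liminf_{s\to0}\avg_s[K]\ge\kappa_n$.
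Under $\Harm(n/2)$ with $\theta/S\sim f_{n/2}$, one has $K(s)=\kappa_n$ for all $s\in(0,S)$.
\item[(b)] Let $n\geq 1$, let $H(s)$ be the measure~\eqref{eq:H} at range $s$, and put
\[
  H^*(s)\triangleq\frac n2\log\Big(1+\frac{s^2}{4n\sigma^2}\Big).
\]
The observer $\hat q_s=\mathcal N\big(\hat\theta^{1/2}_s,(\sigma^2+\frac{s^2}{4n})\mathbf I_n\big)$ satisfies, on every admissible trajectory,
\[
  \avg_s[H-H^*]\le\frac n{\log(S/s)}.
\]
Under $\Harm(n/2)$ with $\theta/S\sim f_{n/2}$, every observer has $\EE H(s)\ge H^*(s)-\gamma$ for all $s\in(0,S)$.
Under $\Univ$ with $\theta$ uniform on $R\BB$ and $R\le S-2s_0$, every observer has $\EE H(s)\ge H^*(s)-\gamma-n\log(1+s/R)$ for all $s\le s_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The second claim follows from Lemmas~\ref{lem:feedback} and~\ref{lem:integrals}.
For the first, fix $a>1$ and define, for $z,u\in\BB$,
\[
  \psi_a(z,u)\triangleq\frac{a+\norm z^2-2\ip zu}{a-\norm z^2}>0.
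\]
By~\eqref{eq:z}, $\psi_a=1-\frac d{d\tau}\log(a-\norm z^2)$ along any admissible trajectory.
The logarithm is bounded, so $\avg_s[\EE\psi_a]\to1$.

Let $k\triangleq n/2-1$ and $C_a\triangleq\max_{u\in\BB}\norm{1/\psi_a(\cdot,u)}_k$.
Let $\phi_s$ be the $\nu$-density of the absolutely continuous part of $p_s$.
H\"older's inequality for $n\ge3$, and Jensen's inequality for $n=2$, give
\[
  \norm{\phi_s}_{1-2/n}\le\norm{\phi_s\psi_a(\cdot,u_s)}_1\,\norm{1/\psi_a(\cdot,u_s)}_k
  \le C_a\,\EE[\psi_a(z_s,u_s)\mid\cF_s].
\]
Using $-\log r\ge1-r$, we obtain $K(s)\ge1-\EE\psi_a(z_s,u_s)-\log C_a$.
Hence $\liminf\avg_s[K]\ge-\log C_a$.

Since $\psi_a$ is affine in $u$, the integral $\int\psi_a^{-k}d\nu$ (or $-\int\log\psi_a\,d\nu$ if $k=0$) is convex in $u$.
It is also rotation invariant, so the maximum defining $C_a$ is attained at any $u\in\Sph$.
There, $1/\psi_a\le(a-\norm z^2)/\norm{z-u}^2$.
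This bound has finite $\norm\cdot_k$ and decreases to $1/\psi$ as $a\downarrow1$.
By Lemma~\ref{lem:integrals}, $\limsup_{a\downarrow1}C_a\le e^{-\kappa_n}$.

(b) For the stated observer, the formula for the KL divergence between Gaussian laws gives
\[
  H-H^*=w\,\Big(\norm{z-\tfrac12u}^2-\tfrac14\Big),\qquad w\triangleq\frac{s^2}{2\sigma^2+s^2/(2n)}\le2n.
\]
The weight $w$ decreases in $\tau$, so~\eqref{eq:weighted} applies.

For the lower bounds, suppose that for some $\gamma'\ge0$,
\begin{equation}\label{eq:entropy}
  h(\theta\mid\cF_s)\ge\tfrac n2\log\tfrac{\pi es^2}{2n}-\gamma'.
\end{equation}
With $G$ as in~\eqref{eq:epi}, every observer satisfies
\[
  \EE H(s)=\EE[-\log\hat q_s(\theta+G)]-h(G)\ge h(\theta+G\mid\cF_s)-h(G).
\]
By~\eqref{eq:epi}, the right side is at least $\frac n2\log\big(1+e^{-2\gamma'/n}\frac{s^2}{4n\sigma^2}\big)\ge H^*(s)-\gamma'$.

For $\Harm(n/2)$, Lemmas~\ref{lem:feedback} and~\ref{lem:integrals} give~\eqref{eq:entropy} with $\gamma'=\gamma$.
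For $\Univ$, the pattern is independent of $\theta=x_s+e_s$, and the chain rule gives
\[
  h(\theta\mid\cF_s)\ge h(e_s\mid x_s,\cG_s)=h(e_s\mid\cG_s)+h(\theta)-h(x_s\mid\cG_s).
\]
Since $\theta$ is uniform on $R\BB$ and $x_s\in(R+s)\BB$, this gives~\eqref{eq:entropy} with $\gamma'=\gamma+n\log(1+s/R)$.
\end{proof}

\section{Discussion: Joint Feasibility with a Tracking Envelope}
We now drop the speed limit and impose only the envelope~\eqref{eq:envelope}, with $\theta\in R\BB$.
Assume that $\varrho$ is positive and locally Lipschitz on $(0,T]$, and that $\varrho(t)/t\to\infty$ as $t\to0$.
The role of the remaining range is played by
\[
  \varepsilon(t)\triangleq\min\Big\{R,\ \min_{0<t'\le t}\frac{T\varrho(t')}{t'}\Big\},
\]
which is Lipschitz, nonincreasing, and equal to $R$ near $t=0$.

\begin{theorem}[Half-range law for envelopes]\label{thm:envelope}
Fix a unit vector $a$ and let $\vartheta\triangleq\ip\theta a$.
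\begin{enumerate}
\item[(a)] There is an observer $\hat\vartheta$ such that, on every trajectory satisfying~\eqref{eq:envelope} and for every $t\le T$,
\[
  \int_0^t\frac{|\vartheta-\hat\vartheta|^2}{\varepsilon^2}\,\frac{|\dot\varepsilon|}{\varepsilon}\,dt'
  \le\frac14\log\frac R{\varepsilon(t)}+\frac12.
\]
\item[(b)] There is a policy with Lipschitz trajectories satisfying~\eqref{eq:envelope} such that, for every prior density $f$ on $R\BB$, every observer and every $t\in(0,T]$,
\[
  \EE|\vartheta-\hat\vartheta(t)|^2\ge\Big(\frac14-2\omega_f(\varepsilon(t))\Big)\varepsilon(t)^2.
\]
\end{enumerate}
If~\eqref{eq:envelope} is imposed in the maximum norm, then both statements hold for all $n$ coordinates at once, with $\omega_f(\sqrt n\,\varepsilon(t))$ in (b).
\end{theorem}

\begin{proof}
(a) The observer constructs a path of unit speed from the data.
For $\varepsilon(T)\le s<R$, let $t_s$ be the first time at which $\varepsilon=s$.
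Then $T\varrho(t_s)/t_s=s$, so $o_s\triangleq T\ip{x(t_s)}a/t_s$ satisfies $|o_s-\vartheta|\le s$.
Put $o_R\triangleq0$ and define
\[
  \overline c_s\triangleq\inf_{s\le r\le R}(o_r+r),\qquad
  \underline c_s\triangleq\sup_{s\le r\le R}(\overline c_r-2r),\qquad
  c_s\triangleq\underline c_s+s.
\]
These quantities are known at time $t_s$.
The function $\overline c$ is nondecreasing, and $\vartheta\le\overline c_s\le\vartheta+2s$.
Therefore $\underline c_s\le\vartheta\le\overline c_s\le\underline c_s+2s$, so $|c_s-\vartheta|\le s$.

For $s'\le r\le s$ we have $\overline c_r-2r\le\overline c_s-2s'\le\underline c_s+2(s-s')$.
Hence $0\le\underline c_{s'}-\underline c_s\le2(s-s')$, and $c$ is $1$-Lipschitz.
The proof of Lemma~\ref{lem:observer}(b) uses only these two properties.
Apply the dead-reckoning observer with $g=\frac12$ to the path $c$, and report its value at $s=\varepsilon(t)$.
Inequality~\eqref{eq:weighted} with $w=1$ and a change of variables give the claim.

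(b) Let $e_s$, $0<s\le R$, be the displacement of the one-dimensional free process with $b=\frac12$, drawn independently of $\theta$.
Set
\[
  x(t)\triangleq\tfrac tT\big(\theta-e_{\varepsilon(t)}\,a\big).
\]
This path is Lipschitz, and its tracking error is at most $t\varepsilon(t)/T\le\varrho(t)$.
Up to time $t$ it is a function of $y=\theta-e_Ra$ and $\cG_{\varepsilon(t)}$.
By Lemma~\ref{lem:posterior}, $W(s)=s^2/4$.
The proof of Lemma~\ref{lem:transfer} applies to the error in the direction $a$, since the support assumption there served only to make the entry point reachable.

For the maximum norm, apply (a) to each coordinate.
In (b), use independent copies of $e$ in the $n$ coordinates, whose joint displacement has norm at most $\sqrt n\,s$.
\end{proof}

Thus the agent can sustain a root-mean-square error of $\varepsilon(t)/2$ in a chosen direction, up to the term $\omega_f$.
No larger multiple of $\varepsilon(t)$ can be sustained over arbitrarily many scales.
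For an error of at least $\delta$ to survive until time $t$, it is necessary that $\varepsilon(t)\ge\delta$, that is, that the envelope dominate the linear function $\delta t'/T$ on $(0,t]$.
Under practical stability, $\varrho\le\bar\varrho$, the ambiguity is at most $T\bar\varrho/t$, whatever the controller.

\medskip
\noindent{\bf Noisy measurements.}
Measurement noise cannot weaken the agent's guarantees.
The observer, for its part, does not need exact velocities.
For $\eta>0$, let $s^+\triangleq(1+\eta)s\le S$ and $\bar u\triangleq(x_s-x_{s^+})/(\eta s)\in\BB$.
Squaring $(1+\eta)z_{s^+}=z_s+\eta\bar u$ gives
\[
  \Big\Vert z_s-\frac{\bar u}{2+\eta}\Big\Vert^2
  =\frac{(1+\eta)^2}{\eta(2+\eta)}\big(\norm{z_s}^2-\norm{z_{s^+}}^2\big)+\Big(\frac{1+\eta}{2+\eta}\Big)^2\norm{\bar u}^2.
\]
The first term on the right telescopes in $\tau$.
So the estimate $x_s+s\bar u/(2+\eta)$, which uses two position fixes, has relative root-mean-square error at most $\frac{1+\eta}{2+\eta}$ in the limit of logarithmic averages.
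Noise of root-mean-square size $\Delta$ in each fix adds at most $(1+1/\eta)\Delta$ to its root-mean-square error.
This is negligible while $s\gg\Delta/\eta$.

\medskip
\noindent{\bf Disturbances and sampled actuation.}
Let $v$ be constant, and let a disturbance of norm at most $\bar d$ be added to the velocity, as in~\cite{wgd}.
The agent can generate a nominal path $x^{\rm nom}$ by one of the speed-limited policies above, and apply the constant input $(x^{\rm nom}(t_{k+1})-x(t_k))/\Delta t$ on each sampling interval.
This input has norm at most $v+\bar d$ and keeps $\norm{x(t_k)-x^{\rm nom}(t_k)}\le\bar d\Delta t$.
Suppose the disturbance is independent of the goal and the nominal path.
Then the observer at time $t$ knows no more about the goal than an observer of the nominal path at time $t+\Delta t$, and the lower bounds on $V$ and $\EE H$ persist with this shift.

\medskip
\noindent{\bf Acceleration limits.}
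Suppose that $\norm{\ddot x}\le\bar a$, that the agent starts at rest, and that $x(T)=\theta$ with free terminal velocity.
The paths $x$ and $x+(T-t)\dot x$ determine each other causally, and the second has the speed limit $\bar a(T-t)$.
Theorems~\ref{thm:region}--\ref{thm:kl} apply to the second path with $s=\frac12\bar a(T-t)^2$.

\section{Numerical Example}
\noindent{\bf Setup.}
We use the spatial and temporal scales of the experiment in~\cite{wgd}, but start the agent at the center.
The goal is uniform on a disc of radius $55\,\mathrm m$, the deadline is $T=75\,\mathrm s$, and the speed limit is $\frac{11}{15}\,\mathrm{m/s}$.
This is the least speed at which every goal is reachable.

\smallskip
\noindent{\bf Results.}
Table~\ref{tab} evaluates the formulas of Lemma~\ref{lem:feedback} for $\Harm(1)$; no simulation is involved.
An agent that follows the straight reference path reveals its goal at once to an exact observer.
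Under $\Harm(1)$, every observer still has a root-mean-square error of at least $11\,\mathrm m$ after $45\,\mathrm s$, and the agent has turned less than once on average.
By Theorem~\ref{thm:half}(c), no policy keeps the error at a larger multiple of the range throughout the mission.

\begin{table}[ht]
\centering
\caption{Performance of $\Harm(1)$ in the plane. Distances to the goal and errors are root-mean-square values.}\label{tab}
\small
\begin{tabular}{ccccc}
\toprule
Time (s)&Range (m)&Distance to goal (m)&Least observer error (m)&Mean number of turns\\
\midrule
15&44&31.1&22.0&0.22\\
45&22&15.6&11.0&0.92\\
60&11&7.8&5.5&1.61\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For an undisturbed, speed-limited agent, the mean-square conflict between convergence and obfuscation is described by the inequality $(D')^2\le4(D-V)$.
It binds every controller, and for a suitable prior it is the only obstruction to a regular pair of profiles.
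On logarithmic average over the remaining range, the optimal observer extrapolates halfway, the optimal agent runs and tumbles, and the resulting error is half of that range.
A hard tracking envelope obeys the same law in each direction.

Three questions are not settled here.
The first is the exact finite-horizon region for an arbitrary prescribed prior under the hard speed limit.
The second is the exact constant for the KL measure~\eqref{eq:H}, where Theorem~\ref{thm:kl} leaves a gap of less than one bit.
The third is the constant for the total error, as opposed to the error in one direction, under a Euclidean envelope with no speed limit and $n\ge2$.

\end{document}
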